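# The Value of Knowing Influence Thresholds in a Fluid Model of Mobile Opportunistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SIR-SI fluid model of Venkatramanan and Kumar, an item of content and the interest in it both spread through meetings of mobile nodes. The cost is the delivery delay plus a charge for copies wasted on uninterested nodes (relays). If influence thresholds are exponential and all relays are treated alike, it is optimal to copy to relays until some time and then stop.

We ask how far this time-threshold policy can be improved, in the fluid model, when the threshold distribution is arbitrary and the controller knows how far each relay is from its threshold. For every such informed policy, some time-threshold policy wastes no more copies and takes at most three times as long. The factor falls to $3/2+O(\ln\Lambda/\Lambda)$ as the normalized delay $\Lambda$ grows, and an example with exponential thresholds shows that $3/2$ cannot be lowered.

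We also identify when time-threshold policies give the exact delay–waste trade-off among uninformed policies at all parameter values. Provided one meeting can convert a relay, this happens only if the number of meetings needed for conversion is geometric.

## 1. Introduction

A provider that spreads content from device to device must decide whether to give copies to users who have not asked for them. These users, the *relays*, help the content reach the interested users, the *destinations*. A relay may also become interested later, in which case its copy is not wasted.

Venkatramanan and Kumar [1] model interest by the Linear Threshold rule [8], with a general threshold distribution. For the control problem they make two restrictions: thresholds are exponential, and one copying probability applies to all relays. They then prove that a time-threshold policy is optimal in the fluid limit [1, Theorem 5].

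A provider with user profiles could instead copy to the relays that are nearest to conversion. Such copies are almost free, so one might expect an unbounded gain. We remove both restrictions and show that the gain is bounded by a constant.

*Literature Survey:* The closest work is [1] and its journal version [2]. Influence by broadcast is studied in [3], and the effect of the threshold distribution on interest alone in [4]. Threshold forwarding is known to be optimal for a fixed set of destinations [5], and with a separate threshold for each energy level [6]. Seeding content ahead of predicted demand is studied for cellular networks in [7]. We know of no earlier bound on the value of threshold information for this copying problem.

The accumulation of influence over meetings follows Sellke [9] and Dodds and Watts [10]. The idea of tuning the stopping time to match a competitor's waste is taken from [1], as is the use of monotone comparison [11].

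*Contributions:* All results concern the fluid model.

1. For any threshold distribution, an informed policy costs at least one third as much as the best time-threshold policy (Theorem 1).
2. For long normalized delays the factor 3 improves to $3/2+o(1)$ (Theorem 2). This is sharp, already in the SIR-SI model (Theorem 3).
3. Suppose one meeting can convert a relay. Then time-threshold policies dominate all uninformed policies at all parameter values only in the memoryless case. With uniform thresholds they can fail to minimize the cost (Theorem 4).

*Outline:* Section 2 gives the model. Section 3 proves the bounds and their sharpness. Section 4 treats uninformed policies. The longer calculations are in the appendices.

## 2. Joint Spread with General Thresholds

### 2.1 System Evolution

Each pair among $N$ nodes meets at rate $\lambda/N$. We choose the time unit so that $\lambda=1$. A destination is infectious until it recovers, at rate $\beta>0$.

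Each relay draws a threshold $\Theta>0$. Every meeting with an infectious destination, called an *exposure*, gives it a fixed amount $\gamma>0$ of influence. The relay becomes an infectious destination at exposure number $K=\lceil\Theta/\gamma\rceil$. We allow any law for $K$ on the positive integers. Exponential thresholds make $K$ geometric, $\mathbb P(K>k)=(1-\Gamma)^k$. We count $K\equiv1$ as geometric.

A relay is in *class* $j$ if it needs $j$ more exposures. As in [1], influence precedes copying within a meeting, and a destination that meets a carrier always receives the content. A relay that is in class $j$ after the influence step receives it with probability $\sigma_j(t)$.

**Definition 1.** An *informed policy* is any family of measurable functions $\sigma_j:[0,\infty)\to[0,1]$. It is *blind* if $\sigma_j=\sigma$ for all $j$. The *time-threshold policy* with parameter $\tau$ is the blind policy $\sigma(t)=\mathbf 1\{t<\tau\}$. *Flooding* is $\sigma\equiv1$.

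An informed policy sees thresholds and accumulated influence, but not future meetings.

### 2.2 Drift Equations

Let $d$, $b$ and $s_j$ be the fractions of infectious destinations, recovered destinations and class-$j$ relays. Let $x_d$, $x_b$ and $y_j$ be the parts of these that hold the content. Put

$$a=b+d,\quad x=x_b+x_d,\quad y=\textstyle\sum_j y_j,\quad z=x+y,\quad u_j=s_j-y_j .$$

The fluid model is

$$\dot b=\beta d,\qquad \dot d=d(s_1-\beta),\qquad \dot s_j=d(s_{j+1}-s_j), \tag{1}$$

$$\dot x_b=\beta x_d+(b-x_b)z,\qquad \dot x_d=(d-x_d)(z+y_1)+x_d(s_1-\beta), \tag{2}$$

$$\dot y_j=d(y_{j+1}-y_j)+\varphi_j,\qquad \varphi_j=\sigma_j\big[(z-x_d)u_j+x_du_{j+1}\big]. \tag{3}$$

Initially $b=x_b=y_j=0$, $d=d_0$, $x_d=p_0d_0$ and $s_j=(1-d_0)\mathbb P(K=j)$, where $d_0,p_0\in(0,1)$. The drift is locally Lipschitz on $\ell^1$ and preserves nonnegativity and total mass, so there is a unique global solution. Summing the equations gives

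$$\dot a=ds_1,\qquad \dot z=(a-x)z+x_du_1+\textstyle\sum_j\varphi_j\le z(1-z), \tag{4}$$

with equality under flooding.

Write $m(t)=\int_0^t d$ and $\pi_k(\mu)=e^{-\mu}\mu^k/k!$. For a blind policy let $L=\int_0^t\sigma z$ and $q=\int_0^t\sigma x_d$. Then $\dot u_j=(d-\sigma x_d)(u_{j+1}-u_j)-\sigma zu_j$, so

$$u_j=(1-d_0)\,e^{-L}\sum_{k\ge0}\mathbb P(K=j+k)\,\pi_k(m-q). \tag{5}$$

Setting $L=q=0$ gives $s_j$. For geometric $K$ and a blind policy, it follows that $s_1=\Gamma(1-a)$ and $y_1=\Gamma y$. Equations (1)–(3) then reduce exactly to the SIR-SI equations of [1].

**Lemma 1.** *For any informed policy, let $Z(t)=-\ln(1-p_0)+\int_0^tz$, $H(t)=\int_0^ty_1$ and $Y(t)=\int_0^ty$. Then $x_d/d=1-e^{-Z-H}$, and*

$$a-x=e^{-Z}\Big[d\,e^{-H}+\beta\int_0^t d(r)e^{-H(r)}\,\mathrm dr\Big], \tag{6}$$

$$a(1-e^{-Z})\le x\le a(1-e^{-Z-H}), \tag{7}$$

$$e^{Z+H}-1\le\Big(\frac{p_0}{1-p_0}+2Y\Big)\exp\Big(2Y+\int_0^ta\Big). \tag{8}$$

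*Proof.* The fractions $\bar d=d-x_d$ and $\bar b=b-x_b$ satisfy

$$\dot{\bar d}=\bar d(u_1-\beta-z),\qquad \dot{\bar b}=\beta\bar d-z\bar b. \tag{9}$$

Thus $\ln(\bar d/d)$ has derivative $-z-y_1$, which gives the first claim. Solving for $\bar b$ gives (6). Since $H$ is nonnegative and nondecreasing, (7) follows. By (7), $E=e^{Z+H}-1$ satisfies $\dot E\le aE+2y(1+E)$, which gives (8). ∎

### 2.3 The Optimization Problem

Fix $\psi>0$ and $\alpha<1$ with $x(0)<\alpha a(\infty)$. The delay, waste and cost are those of [1]:

$$T_\sigma=\inf\{t:x(t)\ge\alpha a(\infty)\},\qquad W_\sigma=y(T_\sigma),\qquad C_\sigma=T_\sigma+\psi W_\sigma .$$

The delay is finite by (7). For time-threshold policies we write $T_\tau,W_\tau,C_\tau$. These are continuous in $\tau$, because trajectories depend continuously on $\tau$ and $\dot x\ge(a-x)z>0$.

## 3. Limits on Informed Copying

In Sections 3.1–3.3, fix an informed policy with delay $T$ and waste $W$.

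### 3.1 A Benchmark for Time-Threshold Policies

For $r\le t$, let $\rho_j(r,t)=\sum_{k<j}\pi_k(m(t)-m(r))$. This is the probability that a relay in class $j$ at time $r$ is still a relay at time $t$. We have $\rho_0=0$ and $\partial_r\rho_j=d(\rho_j-\rho_{j-1})$. Summation by parts in (1) and (3) therefore gives

$$\sum_j\rho_j(r,t)s_j(r)=\sum_j s_j(t),\qquad \partial_r\sum_j\rho_j(r,t)y_j(r)=\sum_j\rho_j(r,t)\varphi_j(r). \tag{10}$$

Define $\omega(r)=\sum_j\rho_j(r,T)y_j(r)$ for $r\le T$, and $\omega=W$ afterwards. This counts the copies already made that will be wasted. It is nondecreasing, with $\omega(T)=W$. Since $\rho_1\le\rho_j\le1$ and $d\le a$,

$$\omega(r)\le y(r)\le\omega(r)\exp\int_r^Ta\qquad(r\le T). \tag{11}$$

Let $\zeta$ solve

$$\dot\zeta=a(1-e^{-\zeta})+\omega,\qquad\zeta(0)=Z(0). \tag{12}$$

**Proposition 1.** *There is a $\tau$ with $W_\tau\le W$ such that $T_\tau\le t$ whenever $t\ge T$ and $a(t)(1-e^{-\zeta(t)})\ge x(T)$.*

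*Proof.* Flooding maximizes $x$ and $z$ at all times (Lemma 2, Appendix A), so its delay $T_f$ is the least possible. If its waste is at most $W$, take $\tau=T_f$. Otherwise, since $\tau=0$ wastes nothing, continuity gives a $\tau<T_f$ with $W_\tau=W$.

On $[0,\tau]$ we have $Z_\tau\ge Z$ by Lemma 2, and $Z\ge\zeta$ by (7) and (11). On $[\tau,T_\tau]$ the function $y_\tau$ is nonincreasing, so $y_\tau\ge W\ge\omega$. There (7) gives $\dot Z_\tau\ge a(1-e^{-Z_\tau})+\omega$.

Hence $Z_\tau\ge\zeta$ and $x_\tau\ge a(1-e^{-\zeta})$ on $[0,T_\tau]$. Since $x_\tau<x(T)$ before $T_\tau$, the claim follows. ∎

### 3.2 A Uniform Bound

**Theorem 1.** *For every law of $K$, all parameters and every informed policy, the time-threshold policy of Proposition 1 satisfies*

$$W_\tau\le W,\qquad T_\tau\le3T.$$

*In particular, every informed policy costs at least $\frac13\inf_\tau C_\tau$.*

*Proof.* Let $R=2Z-Z(0)$. Since $H\le Z-Z(0)$, (7) gives $x\le a(1-e^{-R})$. Lemma 3 (Appendix B) gives $y\le(a(T)-a)(1-e^{-R})+\frac32\omega$ on $[0,T]$. Therefore

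$$z\le a(T)(1-e^{-R})+\tfrac32\omega .$$

The function $Q(t)=R(t)+\int_t^T\omega$ then satisfies

$$\dot Q=2z-\omega\le2\big[a(T)(1-e^{-Q})+W\big].$$

By (12), the function $t\mapsto\zeta(T+2t)$ satisfies the reverse inequality. It starts at $\zeta(T)\ge Z(0)+\int_0^T\omega=Q(0)$. Hence $\zeta(3T)\ge Q(T)=R(T)$, and Proposition 1 applies with $t=3T$. ∎

### 3.3 The Asymptotic Bound

Define the *normalized delay* $\Lambda=a(T)T$, or $\lambda a(T)T$ in the original units. It is the mean number of meetings that a node has, in time $T$, with a population of size $Na(T)$.

**Theorem 2.** *There is an absolute constant $c_0$ such that, in the setting of Theorem 1,*

$$W_\tau\le W,\qquad T_\tau\le\Big(\frac32+\frac{3\ln(1+\Lambda)+c_0}{\Lambda}\Big)T.$$

*Proof.* Divide $\beta$ and all population fractions by $a(T)$, and multiply time by $a(T)$. This preserves (1)–(3), the identities in (4), and (6)–(12). We may thus take $a(T)=1$ and $\Lambda=T$. The total mass plays no further role. Theorem 1 covers $T<4$, so assume $T\ge4$.

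Put $A=\int_0^Ta$ and $\Phi=e^\zeta-1$. For $t\le T$, put $\Psi(t)=\Phi(t)\exp\int_0^t(1-a)$. Then

$$\dot\Phi=a\Phi+(1+\Phi)\omega,\qquad\dot\Psi\ge(1+\omega)\Psi+\omega. \tag{13}$$

Appendix C proves the following two estimates, in which $c_1>0$ is absolute:

$$e^{Z(t)}-1\le e^3(1+T)\Psi(t)\qquad(t\le T), \tag{14}$$

$$a(T+1)-1\ge c_1e^{-A}/T\qquad\text{if }A\le3T/4. \tag{15}$$

Let $t'=\frac32T+3\ln T+c_0$, with $c_0$ large. By (13),

$$\Phi(t')\ge e^{c_0}T^3e^{(1+W)T/2}\,\Phi(T). \tag{16}$$

We must check that $a\Phi/(1+\Phi)\ge x(T)$ at time $t'$. Since $x(T)<1\le a(t')$, it is enough to prove one of

$$\Phi(t')\,(a(t')-1)\ge1,\qquad\Phi(t')\ge X:=\frac{x(T)}{1-x(T)}.$$

*Case 1: $A\le3T/4$ and $\Phi(T)\ge e^{A-T/2}$.* The first inequality follows from (15) and (16).

*Case 2: $A\le T/2$ and $\Phi(T)<e^{A-T/2}$.* By (11) and (13), $\Phi(0)+Y(T)\le\Phi(T)\le1$. Then (7) and (8) give $X\le2e^2e^{A}\Phi(T)$. By (16), this is at most $\Phi(t')$.

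*Case 3: all remaining possibilities.* Here $A>T/2$. Put $t_*=T-A+1<T$. From $A\le t_*a(t_*)+T-t_*$ we get $a(t_*)\ge1/T$. By (9), $(a-x)e^Z$ is nondecreasing, so (7) gives

$$1-x(T)\ge T^{-1}e^{-H(t_*)-Z(T)}.$$

Also $x(T)\le1-e^{-2Z(T)}\le2(1-e^{-Z(T)})$. Combining these with (14),

$$X\le2e^3T(1+T)\,e^{T-A+H(t_*)}\,\Phi(T). \tag{17}$$

Suppose first that $A>3T/4$. By (10), $y-\omega\le1-a$, so $z\le1+\omega$ and $H(t_*)\le(1+W)t_*$. Hence $T-A+H(t_*)\le1+(1+W)T/2$.

Otherwise $\Phi(T)<e^{A-T/2}$. By (13),

$$\Psi(t_*)\le e^{t_*-T}\Psi(T)=e^{t_*-A}\Phi(T)<e^{t_*-T/2}<e .$$

Thus $e^{H(t_*)}\le e^{Z(t_*)}\le1+e^4(1+T)$ by (14), while $T-A<T/2$.

In both situations, (16) and (17) give $X\le\Phi(t')$. ∎

*Remark:* The constant has a simple origin. In the rescaled units, the head start of an informed policy is roughly at most $A$, because its copies cease to count as waste only as fast as relays are exposed. It is also roughly at most $T-A$, because the free carriers cannot outnumber the eventual destinations. The smaller of these is at most $T/2$.

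### 3.4 Sharpness in the SIR-SI Model

**Theorem 3.** *Fix $\alpha\in(0,1)$, and let $K$ be geometric with parameter $\Gamma\in(0,\frac12)$. For $n\to\infty$ take*

$$\beta=n^{-2},\qquad d_0=e^{-\Gamma n},\qquad x_d(0)=e^{-2n},\qquad\psi=e^{(2-\Gamma)n}.$$

*Some informed policy has $T\le(2+\Gamma)n+O(1)$, $\psi W\to0$ and $\Lambda\to\infty$. Every blind policy costs at least $(3-4\Gamma)n-O(\ln n)$.*

Since $\Gamma$ can be arbitrarily small, the constant $3/2$ in Theorem 2 is best possible, both for the delay and for the cost.

*Proof.* Constants may depend on $\Gamma$ and $\alpha$. On $[0,3n]$ we have $b\le\beta ta\le3a/n$. The derivative of $\ln\frac a{1-a}$ is $\Gamma d/a=\Gamma+O(1/n)$. Hence, on this interval,

$$\ln\frac{a}{1-a}=\Gamma(t-n)+O(1),\qquad \int_0^ta=(t-n)^++O(1),\qquad m(t)=(t-n)^++O(1). \tag{18}$$

In particular $a(\infty)\to1$.

*The informed policy.* Choose $k$ with $(1-\Gamma)^k\le\Gamma$, and set $\sigma_j(t)=\mathbf 1\{j\le k,\ t<n\}$. By (4), $z(t)\le e^{t-2n}$. Thus $T\ge2n-O(1)$ and $\Lambda\to\infty$.

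The relays in classes above $k$ have mass at most $\Gamma$. So $\dot z\ge z(1-z-\Gamma)$ on $[0,n]$, which gives $Z(n)\ge e^{-(1+\Gamma)n-O(1)}$. By (7), $e^Z-1$ has logarithmic derivative at least $a$. Therefore

$$e^{Z(t)}-1\ge e^{t-(2+\Gamma)n-O(1)}\qquad(n\le t\le3n),$$

and (7) gives $T\le(2+\Gamma)n+O(1)$.

No relay receives a copy after time $n$, and $y_j=0$ for $j>k$. By (10) and (18),

$$W=\omega(n)\le e^{-n}\rho_k(n,T)=O(n^ke^{-2n}).$$

Hence $\psi W\to0$.

*Blind policies.* Suppose $C_\sigma\le3n$, since otherwise there is nothing to prove. As $y_1=\Gamma y$, we have $\dot y\ge-\Gamma y$. So for $t\le T_\sigma$,

$$y(t)\le e^{3\Gamma n}W_\sigma\le3n\,e^{-(2-4\Gamma)n}.$$

By (7) and (8),

$$\alpha a(\infty)\le O(n^2)\,e^{-(2-4\Gamma)n}\exp\int_0^{T_\sigma}a .$$

Now (18) gives $T_\sigma\ge(3-4\Gamma)n-O(\ln n)$. ∎

## 4. Blind Copying and the Threshold Distribution

For geometric $K$, the proof of [1, Theorem 5] shows that every blind policy $\sigma$ is matched by a time-threshold policy with $T_\tau\le T_\sigma$ and $W_\tau\le W_\sigma$. Among laws with $\mathbb P(K=1)>0$, no other law has this property.

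**Theorem 4.** *Suppose that $\mathbb P(K=1)>0$ and $K$ is not geometric.*

*(a) There are parameters $\beta,d_0,p_0,\alpha$ and a blind policy $\sigma$ such that every time-threshold policy has $T_\tau>T_\sigma$ or $W_\tau>W_\sigma$.*

*(b) If also $\mathbb P(K=k+1\mid K>k)$ is nondecreasing in $k$, then the parameters, $\psi$ and $\sigma$ can be chosen so that $C_\sigma<\inf_\tau C_\tau$.*

*Proof.* See Appendix D. The better policy waits, copies during one short interval, and stops. ∎

*Remarks:* Part (b) covers thresholds uniform on $[0,1]$ with $\gamma<1$. The gap in our construction is strict but small.

The mechanism is that a copy received from an infectious node arrives together with an exposure, while other copies do not. Unless $K$ is memoryless, the two kinds of copy have different futures. Waiting changes the proportion between them.

## 5. Conclusions

In the fluid model, knowing every relay's threshold improves on time-threshold copying by a factor of at most 3, whatever the threshold distribution. As the normalized delay grows, the worst-case factor is exactly $3/2$. By contrast, when one exposure can convert a relay, exact dominance over blind policies at all parameter values requires memoryless conversion.

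We have not determined the worst-case factor over all delays, which lies in $[3/2,3]$. Finite populations, and Theorem 4 when $\mathbb P(K=1)=0$, are also left open.

## Appendix A. Flooding

**Lemma 2.** *At every time, flooding maximizes $x$ and $z$ over all informed policies.*

*Proof.* Let $\mathbf w=(\bar b,\bar d,u_1,u_2,\dots)$, so that $z=1-\|\mathbf w\|_1$. From (1) and (3),

$$\dot u_j\ge\bar d\,u_{j+1}-\Big(1-\bar b-\sum_iu_i\Big)u_j,$$

with equality under flooding. Together with (9), this reads $\dot{\mathbf w}+(1+\beta)\mathbf w\ge G(\mathbf w)$, where $G$ is a quadratic map with nonnegative coefficients. On bounded subsets of the positive cone of $\ell^1$, $G$ is order preserving and Lipschitz.

Let $\mathbf w^f$ be the flooding solution. Then

$$\|(G(\mathbf w^f)-G(\mathbf w))^+\|_1\le\|G(\mathbf w^f\vee\mathbf w)-G(\mathbf w)\|_1\le c\,\|(\mathbf w^f-\mathbf w)^+\|_1 .$$

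Gronwall's inequality gives $\mathbf w^f\le\mathbf w$, which proves both claims. ∎

## Appendix B. A Bound on the Relays That Hold the Content

**Lemma 3.** *For $t\le T$,*

$$y(t)\le(a(T)-a(t))\big(1-e^{-2\int_0^tz}\big)+\tfrac32\omega(t).$$

*Proof.* Fix $t$. For $r\le t$, put $\chi_j=\rho_j(r,t)-\rho_j(r,T)\ge0$. We first show that

$$\chi_j\le2\chi_{j+1}+\tfrac12\rho_j(r,T). \tag{19}$$

With $\mu_1=m(t)-m(r)$ and $\mu_2=m(T)-m(r)$,

$$\chi_j-2\chi_{j+1}=\int_{\mu_1}^{\mu_2}\pi_{j-1}(\mu)\Big(1-\frac{2\mu}{j}\Big)\mathrm d\mu .$$

The integrand changes sign once, from positive to negative. So the integral is either nonpositive or at most the integral over $[0,\mu_2]$. With every $\pi_k$ evaluated at $\mu_2$, the latter equals

$$\pi_j-\sum_{k>j}\pi_k\le\pi_j-\pi_{j+1}=\pi_{j-1}\frac{\mu_2}{j}\Big(1-\frac{\mu_2}{j+1}\Big)\le\frac{j+1}{4j}\pi_{j-1}\le\tfrac12\rho_j(r,T).$$

This proves (19).

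Let $v(r)=\sum_j\chi_jy_j(r)$ and $D=a(T)-a(t)$. By (10), $\sum_j\chi_ju_j=D-v$ and $\dot v=\sum_j\chi_j\varphi_j$. Applying (19) to the terms $\sigma_jx_du_{j+1}$ in $\varphi_j$ gives

$$\dot v\le(z-x_d)(D-v)+2x_d(D-v)+\tfrac12\dot\omega\le2z(D-v)+\tfrac12\dot\omega .$$

Integrating from $v(0)=0$ gives $v(t)\le D(1-e^{-2\int_0^tz})+\frac12\omega(t)$. Finally, $v(t)=y(t)-\omega(t)$. ∎

## Appendix C. The Estimates Used in Theorem 2

Here $a(T)=1$ and $T\ge4$.

**Lemma 4.** *Inequality (14) holds.*

*Proof.* Write $\rho_j=\rho_j(t,T)$. Since $m(T)\le T$, we have $\rho_{j+1}-\rho_j=\pi_j\le T\pi_{j-1}\le T\rho_j$. By (3) and (10),

$$\sum_j(1-\rho_j)\varphi_j\le z\sum_j(1-\rho_j)s_j+T\dot\omega=z(1-a)+T\dot\omega .$$

Also $x_du_1\le(x_d/d)\dot a\le2Z\dot a$ by Lemma 1. Substituting in the identity for $\dot z$ in (4),

$$\dot z\le z+2Z\dot a+(1+T)\dot\omega .$$

Let $V=Z+2\int_0^tZ\dot a$. Since $z(0)\le p_0\le Z(0)$, integration gives $z\le V+(1+T)\omega$. Hence $\dot V\le(1+2\dot a)V+(1+T)\omega$. Using $\int_0^T\dot a\le1$ and (13),

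$$Z(t)\le e^2(1+T)\Big[Z(0)e^t+\int_0^te^{t-r}\omega(r)\,\mathrm dr\Big]\le e^2(1+T)\Psi(t).$$

While $Z\le1$ we have $e^Z-1\le eZ$, so (14) holds.

At the first time that $Z\ge1$, the stronger bound $e^Z\le e^3(1+T)\Psi$ holds. If that time is positive, this is because $e^Z=eZ$ there. If it is zero, then $e^{Z(0)}\le2\Psi(0)$. The stronger bound persists, since $\dot Z=z\le1+\omega\le\dot\Psi/\Psi$. ∎

**Lemma 5.** *Inequality (15) holds.*

*Proof.* We have $\int_0^Tt\,\dot a\,\mathrm dt=T-A\ge T/4$, and $[0,T/8]$ contributes at most $T/8$. So some $t_0\in[T/8,T]$ has $t_0\dot a(t_0)\ge1/8$.

Since $\dot s_1\ge-ds_1=-\dot a$, the function $s_1+a$ is nondecreasing. Let $\kappa=(\beta-s_1(t_0)-a(t_0))^+$. If $\kappa>0$, then $\beta-s_1\ge\kappa$ on $[0,t_0]$, so $d(r)\ge d(t_0)\kappa(t_0-r)$ there. Consequently

$$1\ge b(t_0)\ge\beta d(t_0)\,\kappa t_0^2/2\ge\dot a(t_0)\,\kappa t_0^2/2\ge\kappa T/128 .$$

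Thus $\kappa\le128/T$ in all cases.

For $t\ge t_0$ we have $\beta-s_1\le\kappa+\min(\beta,a)$. Since $b=\beta m$, we also have $\min(\beta,a)-b\le d\,\mathbf 1\{m<1\}$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\ln\dot a\ge s_1-\beta-d\ge-\kappa-a-d\,\mathbf 1\{m<1\}.$$

The integral of $d\,\mathbf 1\{m<1\}$ is at most 1.

If $a(T+1)\ge2$, the claim is immediate. Otherwise $\int_0^{T+1}a\le A+2$, and so $\dot a\ge(8T)^{-1}e^{-\kappa(T+1)-A-3}$ on $[T,T+1]$. Since $\kappa(T+1)\le160$, (15) follows. ∎

## Appendix D. Proof of Theorem 4

Define

$$S(\mu)=\sum_k\mathbb P(K>k)\pi_k(\mu),\qquad g=-S'=\sum_k\mathbb P(K=k+1)\pi_k,\qquad h=g/S,\qquad f=S+g.$$

By (5), a blind policy has

$$y=(1-d_0)\big[S(m)-e^{-L}S(m-q)\big],\qquad y+y_1=(1-d_0)\big[f(m)-e^{-L}f(m-q)\big]. \tag{20}$$

Since $K$ is not geometric, $h$ is not constant and $h<1$. Put

$$\theta=-\frac{f'(0)}{f(0)}=h(0)-\frac{h'(0)}{1+h(0)} .$$

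Since $g'(0)\ge-g(0)$, we have $\theta\le2g(0)/(1+g(0))<1$. Choose $M>0$ with $\eta:=h(M)\ne\theta$.

In case (b), $h(\mu)$ is a weighted average of the nondecreasing, nonconstant sequence $\mathbb P(K=k+1\mid K>k)$. Thus $h(\mu)>h(0)$ for $\mu>0$. Hence $h'(0)\ge0$ and $\eta>\theta$.

**Step 1: Parameters.** Since $g(0)>0$, we can fix $\beta>0$ with $1-S(\mu)\ge2\beta\mu$ on $[0,M]$. Let $d_0=\epsilon\le1/4$. Then $\dot m=\epsilon+(1-\epsilon)(1-S(m))-\beta m$. While $m\le M$,

$$\epsilon+\beta m/2\le\dot m\le\epsilon+(1-\beta)m. \tag{21}$$

So $m$ reaches $M$ at some time $T_\epsilon$. As $\epsilon\to0$, we have $T_\epsilon\to\infty$, $\epsilon T_\epsilon\to0$ and $\int_0^{T_\epsilon}m=O(1)$. Choose $\alpha$ so that $\alpha a(\infty)=a(T_\epsilon)$.

**Step 2: The limit $p_0\to1$.** Fix $\epsilon$ and put $p_0=1-\delta$. For a blind policy, use the solution with $\delta=0$, in which $x=a$ and $x_d=d$, to define

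$$w=y(T_\epsilon),\qquad B=1-\mathbb E\exp\Big(-\int_0^{T_\epsilon}y-\int_0^Uy_1\Big).$$

Here $U\in[0,T_\epsilon]$ is random, with $\mathbb P(U\le t)=b(t)/a(T_\epsilon)$ for $t<T_\epsilon$.

Since $a-\delta\le x\le a$, we have $T_\sigma=T_\epsilon+O(\delta)$. By Gronwall's inequality, the trajectory is within $O(\delta)$ of the one with $\delta=0$. Applying (6) at $T_\sigma$ gives

$$T_\sigma=T_\epsilon+c_\epsilon\delta(1-B)+O(\delta^2),\qquad W_\sigma=w+O(\delta), \tag{22}$$

uniformly in $\sigma$, where $c_\epsilon=a(T_\epsilon)e^{-\int_0^{T_\epsilon}a}/\dot a(T_\epsilon)>0$. It therefore suffices to compare $B$ and $w$.

For time-threshold policies, $q$ and $L-q$ are nondecreasing in $\tau$ at each time. By (5), each $u_j$ is nonincreasing in these two quantities. So $B_\tau$ and $w_\tau$ are nondecreasing in $\tau$.

**Step 3: The limit $\epsilon\to0$.** Fix a blind policy with bounded support. Put $r=g(0)-\beta\in(0,1)$ and $\hat a(t)=1+g(0)(e^{rt}-1)/r$. On bounded intervals, $d/\epsilon\to e^{rt}$ and $a/\epsilon\to\hat a$. By (20), $(L,q)/\epsilon$ converges to the solution of

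$$\dot{\hat q}=\sigma e^{rt},\qquad\dot{\hat L}=\sigma\big(\hat a+\hat L-g(0)\hat q\big),\qquad\hat L(0)=\hat q(0)=0 .$$

From now on $\hat L,\hat q$ denote the final values. We have $\mathbb E(T_\epsilon-U)\le\int_0^{T_\epsilon}m/M=O(1)$. Expanding (20) to first order and using Step 1,

$$w=\epsilon S(M)\big(\hat L-\eta\hat q+o(1)\big),\qquad B=\epsilon T_\epsilon f(0)\big(\hat L-\theta\hat q+o(1)\big). \tag{23}$$

We use two families of policies.

- A time-threshold policy has $\hat L=e^\tau-1$ and $\hat q=(e^{r\tau}-1)/r$. The ratio $\hat q/\hat L$ tends to 1 as $\tau\to0$, and to 0 as $\tau\to\infty$.
- A *pulse* copies only during $[t,\,t+\ell/\hat a(t)]$, with probability one. As $t\to\infty$, it has $(\hat L,\hat q)\to(\ell,\nu\ell)$, where $\nu=r/g(0)\in(0,1)$.

**Step 4: Part (a).** The function $\mathcal E(v)=(1-\theta v)/(1-\eta v)$ is positive and strictly monotone on $[0,1]$. So some $\tau_0>0$ has $\mathcal E(\hat q/\hat L)<\mathcal E(\nu)$. For these values of $\hat L$ and $\hat q$, we can choose $\ell$ with

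$$\ell(1-\eta\nu)<\hat L-\eta\hat q,\qquad\ell(1-\theta\nu)>\hat L-\theta\hat q .$$

Take a sufficiently late pulse and then a small $\epsilon$. By (23), the pulse has $w<w_{\tau_0}$ and $B>B_{\tau_0}$. By monotonicity in $\tau$ and (22), for small $\delta$ every $\tau\le\tau_0$ is slower than the pulse, and every $\tau\ge\tau_0$ wastes more.

**Step 5: Part (b).** Now $\mathcal E(\nu)>1$. Fix $\kappa\in(1,\mathcal E(\nu))$, and set $\psi=c_\epsilon\delta\kappa T_\epsilon f(0)/S(M)$. By (22), it suffices to find $\epsilon$ and a pulse for which

$$J=\frac{\kappa w}{\epsilon S(M)}-\frac{B}{\epsilon T_\epsilon f(0)}$$

is less than $\inf_\tau J_\tau$.

For a pulse, letting $\epsilon\to0$ and then $t\to\infty$ in (23) gives $J\to\ell[\kappa(1-\eta\nu)-(1-\theta\nu)]$. This tends to $-\infty$ as $\ell\to\infty$. It remains to bound $J_\tau$ below, uniformly in $\tau$ and in small $\epsilon$.

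For $\tau\le T_\epsilon$, (4) and (21) give the final values

$$L=\ln\big(1+\epsilon(e^\tau-1)\big),\qquad q=m(\tau)=O\big(\epsilon e^{(1-\beta)\tau}\big).$$

From (20) and $B\le\int_0^{T_\epsilon}(y+y_1)$ we obtain, uniformly in $\tau$,

$$w_\tau\ge(1-\epsilon)S(M)(1-e^{-L})-q,\qquad B_\tau\le T_\epsilon f(0)\big[(1+o(1))L+O(q)\big].$$

Define $\tau_1$ by $\epsilon(e^{\tau_1}-1)=c$, where $c>0$ is a small constant depending on $\kappa$. Then $m(\tau_1)=O(\epsilon^\beta)$, so $\tau_1<T_\epsilon$ for small $\epsilon$. For $\tau\le\tau_1$,

$$J_\tau\ge\frac{\frac12(\kappa-1)L-O(q)}{\epsilon}\ge\frac{\kappa-1}{4}(e^\tau-1)-O\big(e^{(1-\beta)\tau}\big),$$

which is bounded below. For $\tau\ge\tau_1$, the quantity $w_\tau\ge w_{\tau_1}$ is bounded away from zero, while $B_\tau\le1$ and $T_\epsilon\to\infty$. So $J_\tau>0$ there for small $\epsilon$.

Choosing $\ell$, then the pulse, then $\epsilon$, and finally $\delta$ completes the proof. ∎
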